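# Optimal and stable partitioning into many parts of random graphs with arbitrary degree distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the problem of cutting a random graph with given expected degrees into $q$ parts of equal expected volume, in the limit where first the number of nodes $N$, and then $q$ and $\langle k\rangle/(q\ln q)$, tend to infinity. To leading order, the best partition saves $U_{\rm opt}N\sqrt{\langle k\rangle\ln q/q}$ edges over a random one. The constant is an explicit integral over the concave envelope of the squared Lorenz curve of the degrees. It exceeds the prediction of the $\langle\sqrt k\rangle$ scaling [Reichardt and Bornholdt, Phys. Rev. E **76**, 2007] by a factor of up to $\sqrt2$. In the same limit we find the best constant reachable by stable algorithms, a class that contains suitably rounded polynomials of degree $o(N)$. It is attained by placing the nodes greedily in order of decreasing degree. The two constants agree if and only if the squared Lorenz curve is concave. This never happens when the degrees have finite variance. For a pure power law $k^{-\kappa}$ with $\kappa>2$, it happens exactly when $\kappa\le3$.

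---

A $q$-partition of a graph with $N$ nodes and $M$ edges divides the nodes into $q$ equal parts, and its cut-size counts the edges between parts. Minimizing the cut-size is NP-hard [1], so in practice one uses heuristics. To judge their output, or to decide whether a small cut indicates communities, one compares with a random graph having the same degrees. Two numbers matter in this comparison: the best cut that the random graph has, and the best cut that an algorithm can find in it.

The first number was studied with the replica method for Erdős–Rényi (ER) graphs by Fu and Anderson [2] and by Kanter and Sompolinsky [3]. They found that the saving over a random partition scales with $\sqrt{\langle k\rangle}$. Reichardt and Bornholdt (RB) [4] proposed that for any degree distribution and any $q$ it suffices to replace this factor by $\langle\sqrt k\rangle$. Rigorous work has since expressed extremal cuts at large degree through Parisi-type variational problems [5, 6], including the maximum $q$-cut of inhomogeneous graphs [7]. These formulas leave the dependence on the degrees implicit.

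Less is known about the second number. For the maximum $q$-cut of ER graphs, a constant factor separates the greedy saving from the first moment bound [8]. In the related large average submatrix problem, a greedy method reaches $2\sqrt2/3$ of the optimum [9], and online algorithms cannot do better [10]. That proof uses the branching overlap gap method, which Huang and Sellke introduced for Lipschitz algorithms [11]. They also developed a method that excludes polynomials of degree $o(N)$, and left open how to combine the two [12].

Here we determine both numbers for large $q$ and large mean degree, for every degree distribution with finite mean.

We use the ensemble of Refs. [4, 13]. Let $w_1\ge\dots\ge w_N>0$ with $\sum_iw_i=N$, and put $k_i=dw_i$, so that $d=\langle k\rangle$. The entries $A_{ij}$, $i<j$, of the adjacency matrix are independent and equal one with probability $p_{ij}=\min(1,dw_iw_j/N)$. We assume only that $s\mapsto w_{\lceil sN\rceil}$ converges in $L^1(0,1)$ to a non-increasing *profile* $w(s)$. A set $S$ has weight $w_S=\sum_{i\in S}w_i$.

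A partition is a labelling $\sigma\in\{1,\dots,q\}^N$ with parts $S_1,\dots,S_q$. We call it *balanced* if $w_{S_a}\le(1+1/d)N/q$ for all $a$. Parts are thus measured by expected volume. Equal numbers of nodes alone would define a different problem, in which one could gain by putting the hubs together. With $\delta_{ij}=1$ if $\sigma_i=\sigma_j$ and $\delta_{ij}=0$ otherwise, define

$$X(\sigma)=\sum_{i<j}(A_{ij}-p_{ij})\delta_{ij},\qquad U(\sigma)=\frac{X(\sigma)}{N\sqrt{d\ln q/q}}.\tag{1}$$

Up to normalization, $-X$ is the Potts form of the Hamiltonian of RB. With probability tending to one as $N\to\infty$ (whp), every balanced partition has cut-size

$$\mathcal C(\sigma)=M\,\frac{q-1}{q}-X(\sigma)+O(N/q).\tag{2}$$

The last term is negligible on the scale of (1). The modularity $Q_q=(q-1)/q-\mathcal C/M$ is therefore $2U\sqrt{\ln q/(qd)}$ to leading order.

The Lorenz curve $L(s)=\int_0^sw$ is the share of the total degree held by the top fraction $s$ of the nodes. Let $V=L^2$, let $\hat V$ be the least concave majorant of $V$ on $[0,1]$, and put

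$$U_{\rm opt}=\int_0^1\sqrt{\hat V'(s)}\,ds,\qquad U_{\rm alg}=\int_0^1\sqrt{V'(s)}\,ds.\tag{3}$$

**Theorem 1.** *For every profile and every $\varepsilon>0$ there is a $C$ such that, for fixed $q\ge C$ and $d\ge Cq\ln q$, whp*
$$\Big|\max_{\sigma\ \rm balanced}U(\sigma)-U_{\rm opt}\Big|\le\varepsilon .$$

The proof attains this value with parts that also have asymptotically equal sizes and degree distributions, as RB assume.

An *algorithm* is any map from the graph $G$ and an independent random seed $\omega$ to a partition. It may know the weights, and its running time is unrestricted. Let $G'$ arise from $G$ by redrawing each $A_{ij}$ independently with probability $1/N$. On average this changes at most $d$ edges. The distance between two partitions is the least number of nodes that must be moved to make them agree up to renaming the parts. We call the algorithm *stable* if the expected distance between its outputs on $(G,\omega)$ and $(G',\omega)$ is $o(N)$ as $N\to\infty$. This is a form of low average sensitivity [14].

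For example, let $F(G,\omega)\in\mathbb R^{N\times q}$ be a polynomial in the $A_{ij}$ with $\mathbb E\|F\|^2=O(N)$. Give node $i$ the label maximizing $F_{ia}+z_{ia}$, where the $z_{ia}$ belong to the seed and are independent and uniform on a fixed interval. Expanding in products of the $A_{ij}-p_{ij}$ gives
$$\mathbb E\|F(G)-F(G')\|^2\le2N^{-1}(\deg F)\,\mathbb E\|F\|^2 .$$
Hence $O(\sqrt{N\deg F})$ labels change on average, and degree $o(N)$ implies stability.

The *greedy algorithm* with parameter $\alpha>0$ labels the nodes $j\le\alpha N$ at random. Each later node $j$, in turn, takes the most frequent label among its neighbours $i<j$. Ties are broken by a random ordering of the labels, drawn independently for each node.

**Theorem 2.** *For every profile and every $\varepsilon>0$ there are $\alpha$ and $C$ such that the following hold for fixed $q\ge C$ and $d\ge Cq\ln q$.*

*(a) The greedy algorithm is stable, and whp its output is balanced and has $U\ge U_{\rm alg}-\varepsilon$.*

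*(b) For every stable algorithm, the probability of a balanced output with $U\ge U_{\rm alg}+\varepsilon$ tends to zero as $N\to\infty$.*

To our knowledge, part (b) is new even for ER graphs. The integrals (3) have the form of the ground state energy [15] and the algorithmic threshold [16] of the continuous random energy model, whose states lie on a prescribed tree (see Ref. [17] for a version without a tree). In our problem the degree sequence supplies the covariance function.

We now turn to the proofs. Write
$$n=N/q,\quad \ell=\ln q,\quad \lambda=d/q,\quad g=\sqrt{\lambda\ell},\quad \xi=\ell/g .$$
Let $J$ be the symmetric matrix with $J_{ij}=(A_{ij}-p_{ij})/g$ and zero diagonal, so that $NU(\sigma)=\sum_{i<j}J_{ij}\delta_{ij}$.

The symbol $o_N$ refers to $N\to\infty$ with everything else fixed. From now on, $o$ refers to the iterated limit: first $N\to\infty$, then $q\to\infty$ and $\xi\to0$. In particular $o_N(N)=o(n)$. Constants, including those in $O(\cdot)$, do not depend on $q$, $d$ or $N$.

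Our assumption gives $w_1=o_N(N)$ and hence $\sum_iw_i^2=o_N(N^2)$. Since $w_j\le N/j$, pairs with $j>\alpha N$ have $p_{ij}=o_N(1)$ uniformly. Letting $\alpha\to0$ shows that replacing $p_{ij}$ or $p_{ij}(1-p_{ij})$ by the upper bound $\lambda w_iw_j/n$ causes a total error $o_N(N)$. This also proves (2).

Our main tool is Bernstein's inequality. For numbers $|f_{ij}|\le b$ and $x>0$ it reads

$$\mathbb P\Big(\sum_{i<j}f_{ij}J_{ij}>\sqrt{2xD}+b\xi x\Big)\le q^{-x},\qquad D=\frac1n\sum_{i<j}w_iw_jf_{ij}^2 .\tag{4}$$

Both halves of Theorem 1 use the same step function. Fix an integer $K$, and let $\theta(s)$ be the largest element of $\{0,1/K,2/K,\dots,K\}$ with $\theta^2\hat V'(s)\le4$. This function is non-decreasing. It can jump only where $V=\hat V$, because $\hat V$ is locally affine elsewhere. So $(0,1]$ splits into finitely many *blocks* $(s_0,s_1]$, on which we may take $\theta$ to be constant and at whose ends $V=\hat V$. By dominated convergence,

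$$\frac12\int\theta\,dV=\frac12\int\theta\,d\hat V\le U_{\rm opt},\qquad \lim_{K\to\infty}\frac12\int\theta\,dV=U_{\rm opt}.\tag{5}$$

We write $\theta_j=\theta(j/N)$.

*Proof of the upper bound in Theorem 1.* Put $\vartheta=\theta+1/K$. For each $r\le N$ and each of the $q^r$ labellings of the first $r$ nodes, apply (4) with $x=r+N/\ell$, and use $\sqrt{2xD}\le D/2+x$. Except with probability $Ne^{-N}$, for all $r$ and $\sigma$,
$$\sum_{i<j\le r}\vartheta_jJ_{ij}\delta_{ij}\le\frac1{2n}\sum_{i<j\le r}\vartheta_j^2w_iw_j\delta_{ij}+r+o(N).$$
Multiply by $1/\vartheta_r-1/\vartheta_{r+1}\ge0$, with $1/\vartheta_{N+1}=0$, and sum over $r$. With $Y_r=\sum_{i<j\le r}w_iw_j\delta_{ij}$ we obtain
$$NU(\sigma)\le\frac1{2n}\sum_j\vartheta_j(Y_j-Y_{j-1})+\sum_j\frac1{\vartheta_j}+o(N).$$

The Cauchy–Schwarz inequality gives $Y_r\ge N^2V(r/N)/(2q)-o_N(N^2)$. Balance gives $Y_N\le(1+1/d)N^2/(2q)$. Since $\vartheta$ is non-decreasing, summation by parts yields
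$$U(\sigma)\le\frac14\int\vartheta\,dV+\int_0^1\frac{ds}{\vartheta}+o(1).$$
By the maximality of $\theta$ we have $1/\vartheta\le\frac12\sqrt{\hat V'}+1/K$. Together with (5), this bounds $U(\sigma)$ by $U_{\rm opt}+2/K+o(1)$. ∎

For the lower bound we plant a good partition and show that this changes probabilities by at most a factor $q^{o(N)}$. Concentration then finishes the proof, following an idea of Frieze [18].

*Proof of the lower bound in Theorem 1.* Let $\Sigma$ be the set of partitions for which, for all $a$ and $s$, the set $S_a\cap[1,sN]$ has size $sn$ and weight $nL(s)$, both up to an error $\eta_NN$. By Chebyshev's inequality and monotonicity in $s$, we can choose $\eta_N\to0$ so that $|\Sigma|\ge q^N/2$. For large $N$ these partitions are balanced.

For $\sigma\in\Sigma$, let $\mathbb P_\sigma$ be the law with density
$$\Lambda_\sigma=\prod_{i<j}(1+\ell\theta_j\delta_{ij}J_{ij})$$
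relative to $\mathbb P$. The factors are positive because $|\ell\theta_jJ_{ij}|\le K\xi$. Under $\mathbb P_\sigma$ the edges are independent, their probabilities are at most $2p_{ij}$, and $J_{ij}$ has mean $\theta_j\delta_{ij}p_{ij}(1-p_{ij})/\lambda$. By Chebyshev's inequality, whp under $\mathbb P_\sigma$,

$$U(\sigma)=\frac12\int\theta\,dV+o_N(1).\tag{6}$$

Let $\Lambda$ be the average of $\Lambda_{\sigma'}$ over $\sigma'\in\Sigma$. We claim that $\Lambda\le q^{o(N)}$ whp under $\mathbb P_\sigma$, uniformly in $\sigma\in\Sigma$.

Call the intersections of the parts of $\sigma$ with those of $\sigma'$ *cells*. Condition on all $A_{ij}$ inside the parts of $\sigma$. The remaining factors of $\Lambda_{\sigma'}$ are independent with mean one. So the conditional expectation of $\Lambda$ is at most

$$2\,\mathbb E_{\sigma'}\,q^{\sum_{\text{cells }H}I(H)},\qquad I(H)=\frac1\ell\sum_{i<j\in H}\ln(1+\ell\theta_jJ_{ij}),\tag{7}$$

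where $\sigma'$ is now uniform on all labellings. Expanding $(1+y)\ln(1+y)$ to second order gives
$$\mathbb E_\sigma I(H)\le(1+o(1))\,I_0(H),\qquad I_0(H)=\frac1{2n}\sum_{i<j\in H}\theta_j^2w_iw_j .$$
Each summand of $I(H)$ is an affine function of $J_{ij}$ with slope at most $2K$. Thus (4), with $D$ doubled, controls its fluctuations under $\mathbb P_\sigma$.

The concave envelope enters through the inequality

$$I_0(H)\le|H|+o_N(N)\quad\text{for all }H\subseteq S_a.\tag{8}$$

To prove it, suppose that $H$ has $xn$ nodes in the block $(s_0,s_1]$. The weights are ordered, so these nodes weigh at most $n(L(s_0+x)-L(s_0))+o_N(N)$. (We extend $L$, $V$ and $\hat V$ by the value one beyond $s=1$.) The earlier nodes of $H$ weigh at most $nL(s_0)+o_N(N)$. Up to $o_N(N)$, the terms of $I_0(H)$ with $j$ in this block therefore sum to at most
$$\frac{n\theta^2}{4}\big(V(s_0+x)-V(s_0)\big)\le\frac{n\theta^2}4\big(\hat V(s_0+x)-\hat V(s_0)\big)\le xn .$$
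Adding over the blocks gives (8).

Call a cell *large* if its weight exceeds $n/\ell$. The sum of $I(H)$ over the other cells has mean $O(N/\ell)$ and $D=O(N/\ell)$. By (4) with $x=2N$, whp it is at most $o(N)$ for all $\sigma'$.

Each part of $\sigma$ contains at most $2\ell$ large cells. So there are at most $(2\ell+1)^N=q^{o(N)}$ possible families of large cells, each with $D=O(N)$. By (8), and by (4) with a suitable $x=o(N)$, whp every $\sigma'$ satisfies
$$\sum_{H}I(H)\le\sum_{H\ \rm large}|H|+o(N).$$
A uniform $\sigma'$ produces a given family of large cells with probability at most $q^{-\sum(|H|-1)}$, and a family has at most $2\ell q$ members. Hence (7) is at most $q^{o(N)}$. Markov's inequality proves the claim.

Let $Z=\max_{\sigma\in\Sigma}X(\sigma)$, and let $\mathcal E$ be the event $Z\ge(\frac12\int\theta\,dV-\varepsilon)gN$. By (6) and the claim, the law with density $\Lambda$ gives probability at least $1/2$ to $\mathcal E\cap\{\Lambda\le q^{o(N)}\}$. Therefore $\mathbb P(\mathcal E)\ge q^{-o(N)}$.

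We now use the inequality of Klein and Rio [19, Theorems 1.1 and 1.2]. It applies to the maximum $Z$ of finitely many sums $\sum_ef_e(A_e)$, where the $A_e$ are independent and all summands are centred and bounded by one in modulus. If $v$ is $2\mathbb EZ$ plus the largest variance of a sum, then
$$\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp\big(-t^2/(2v+3t)\big).$$
In our case $\mathbb EZ=O(gN)$ by (4) and a union bound, so $v=O(\lambda N)$. For $t=\varepsilon gN$ the right side is at most $2q^{-cN}$ with a constant $c>0$. This is smaller than $\mathbb P(\mathcal E)$, so $\mathbb EZ\ge(\frac12\int\theta\,dV-2\varepsilon)gN$. Applying the inequality once more and using (5) completes the proof, since $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 2(a).* Call the nodes $j\le\alpha N$ *initial*. The label of a node is determined by exploring the paths of decreasing index that start from it, stopping at initial nodes. All other nodes have weight at most $1/\alpha$. The expected number of such paths with $r$ steps among non-initial nodes is thus at most $(d/\alpha^2)^r/r!$, and each non-initial node has on average at most $d/\alpha$ earlier neighbours. So the expected size of the exploration is bounded as $N\to\infty$.

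A label can change in passing to $G'$ only if a pair examined in its exploration changes. For fixed $d$ and $\alpha$ this has probability of order $1/N$, which proves stability.

Every examined pair has $p_{ij}=o_N(1)$. With probability $1-o_N(1)$, the explorations from two given nodes therefore meet no node twice and can be coupled with two independent branching processes. In such a process the children of the root have independent labels, which are uniform by symmetry. Hence, for $j>\alpha N$, the numbers of earlier neighbours of $j$ in the $q$ parts are asymptotically independent Poisson variables of mean $\mu_j=\lambda w_jL(j/N)$. The labels and counts of two different nodes are asymptotically independent, and the counts have third moments bounded in $N$.

Let $\mu+\psi(\mu)$ be the expected maximum of $q$ independent Poisson variables of mean $\mu$, so that $\psi\ge0$. By Chebyshev's inequality, whp every part has weight $n+o_N(N)$, and the number of edges inside parts is
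$$\sum_j\mu_j+\sum_{j>\alpha N}\psi(\mu_j)+o_N(N).$$
The first sum equals $\sum_{i<j}p_{ij}\delta_{ij}+o_N(N)$, since both are $\lambda N/2+o_N(N)$. Thus $U=g^{-1}\int_\alpha^1\psi(\lambda wL)\,ds+o_N(1)$.

Fix $y>0$ and $0<c<1$, and let $\mu=\lambda y$. Since $\mu/\ell\to\infty$, Stirling's formula shows that a Poisson variable of mean $\mu$ exceeds $\mu+\sqrt{2c\mu\ell}$ with probability $q^{-c+o(1)}$. The maximum of $q$ copies therefore does so with probability $1-o(1)$. Its expected shortfall below $\mu$ is at most $\sqrt\mu=o(g)$. Hence $\psi(\lambda y)/g\ge\sqrt{2y}-o(1)$. As $V'=2wL$, Fatou's lemma gives $U\ge\int_\alpha^1\sqrt{V'}\,ds-o(1)$. It remains to choose $\alpha$ small. ∎

The proof of part (b) has three steps. A partition that beats the greedy value contains a *core*, a set in which every node is bound more strongly than a greedy choice could achieve. Cores cannot follow the graph while it is slowly redrawn. Yet a stable algorithm would produce cores that do. The first step adapts to the value $U$ the principle that gapped states are hard to find [12]. The counting in the second is modelled on Wein's argument for independent sets [20]. The third ends with the positive correlation along a reversible chain used in Ref. [12].

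Fix $0<\varepsilon<1$. We prove (b) with $4\varepsilon$ in place of $\varepsilon$. Let $R=\{i:1/K\le w_i\le K\}$, where the constant $K\ge1$ is now chosen so that $8w_{R^c}\le\varepsilon^2N$ for large $N$. Put
$$\rho=\varepsilon/K,\qquad\beta=(\varepsilon/60K)^2,\qquad\zeta=\varepsilon\beta/24 .$$
For $W\subseteq R$ and $v\in R$, define the field and the greedy threshold by

$$h_W(v)=\sum_{u\in W}J_{uv},\qquad\tau_W(v)=\sqrt{2w_vw_W/n}.\tag{9}$$

A *core* is a set $W\subseteq R$ with $|W|\ge\rho n$ and $w_W\le2n$, such that $h_W(v)\ge\tau_W(v)+\varepsilon$ for all $v\in W$. Note that $|W|\le2Kn$.

Let $\mathsf T$ be the reversible Markov kernel that takes $G$ to $G'$. Let $r=r_N\le\sqrt N$ be integers tending to infinity, and let $G_0,\dots,G_N$ be the stationary chain with kernel $\mathsf T^{2r}$. A superscript $t$ refers to $G_t$. Different pairs of nodes evolve independently. Put $T_0=\lceil N/r\rceil=o_N(N)$. The autocorrelation of $A^t_{ij}$ is geometric, and at lag $T_0$ it is at most $e^{-2}$.

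A *$b$-pattern* on a set $P\subseteq R$ with $|P|\le bn$ is a list of $m\le b$ matrices $F^1,\dots,F^m$ with two properties. They vanish outside $P\times P$ and have integer entries of modulus at most $b$. Also, $P$ can be split into at most $b$ classes so that every entry depends only on the classes of its row and column. We use the Frobenius product and norm.

**Lemma 3.** *Fix $b$. With probability at least $1-e^{-n}$, all $b$-patterns and all times $t_1,\dots,t_m\le N$ at mutual distance at least $T_0$ satisfy*

$$\sum_{i}\langle F^i,J^{t_i}\rangle\le3K\sqrt{|P|/n}\,\Big(\sum_i\|F^i\|^2\Big)^{1/2}+o(n).\tag{10}$$

*Proof.* The left side is a sum over pairs $u<v$ of independent centred variables bounded by $2b^2/g$. The correlation matrix of one pair at the $m$ times has row sums at most $2$. So Bernstein's inequality holds in the form (4), with $D=4K^2n^{-1}\sum_i\|F^i\|^2$ and with $2b^2$ in place of $b$. For each $P$ there are $e^{O(n)}$ choices of pattern and times. Moreover,

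$$\sum_Pq^{-|P|}\le(1+1/q)^N\le e^n.\tag{11}$$

A union bound with $x=|P|+O(n/\ell)$ gives (10). ∎

We use this lemma for finitely many constants $b$, so we fix the largest of them. One consequence is that small sets create strong fields at few nodes:

$$Z\subseteq R,\ |Z|\le\beta n\quad\Longrightarrow\quad\big|\{v\in R:h^t_Z(v)\ge\varepsilon/4\}\big|<\beta n/3 .\tag{12}$$

Otherwise take a set $Y$ of $\lceil\beta n/3\rceil$ such nodes, and let $F=\mathbf 1_Y\mathbf 1_Z^{\top}$. Then (10) gives $\varepsilon\beta n/12\le3K\sqrt{2\beta}\,\beta n+o(n)$, contrary to the choice of $\beta$.

**Lemma 4.** *Whp, every balanced partition with $U\ge U_{\rm alg}+4\varepsilon$ has a part that contains a core.*

*Proof.* For balanced $\sigma$, the pairs inside parts with an end outside $R$ have $D\le2w_{R^c}$. By (4) with $x=2N$, whp they contribute at most $\varepsilon N+o(N)$ to $NU(\sigma)$, for all balanced $\sigma$.

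Suppose that no part contains a core. Start from $W=S_a\cap R$ and repeatedly delete a node with $h_W(v)<\tau_W(v)+\varepsilon$, until fewer than $\rho n$ nodes remain. Let $y_v$ be the value of $w_W/n$ just before $v$ is deleted, and let $y_v=0$ for all other nodes. By (10), the pairs within the remainder of a part contribute at most $K\rho^{3/2}n+o(n)\le\varepsilon n+o(n)$. Summing over the parts gives
$$U(\sigma)\le\frac1N\sum_v\sqrt{2w_vy_v}+3\varepsilon+o(1).$$

Choose $v$ with probability $w_v/N$. The first term is then the mean of $w_v^{-1/2}\sqrt{2y_v}$. For $0\le y\le1+1/d$, the nodes of one part with $y_v>y$ weigh at most $(1+1/d-y)n+K$. So $y_v$ is stochastically smaller than a uniform variable on $[0,1]$ shifted by $1/d+K/n$. The quantile function of $w_v^{-1/2}$ equals $w_j^{-1/2}$ on an interval of length $w_j/N$ that ends at $L(j/N)+o_N(1)$. The rearrangement inequality therefore bounds the first term by
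$$\frac1N\sum_j\sqrt{2w_j\big(L(j/N)+o(1)\big)}=U_{\rm alg}+o(1).\qquad∎$$

Call $B\subseteq R$ *closed* if, for every $t\le N$ and every $W\subseteq B$ with $w_W\le2n$, fewer than $\beta n/3$ nodes $v\in R\setminus B$ satisfy

$$h^t_W(v)\ge\tau_W(v)+\varepsilon/4.\tag{13}$$

**Lemma 5.** *There is a constant $K'$ such that, with probability at least $1-e^{-n}$, every subset of $R$ of size at most $2Kn$ lies in a closed set of size at most $K'n$.*

*Proof.* Put $c=\varepsilon/(8\sqrt K)$. For fixed $t$, $W$ and $v\notin W$, apply (4) with $x=1+c$. Here $\sqrt{2D}=\tau_W(v)\le2\sqrt K$, so (13) has probability at most $q^{-1-c}$.

Let $z=\lceil\beta n/3\rceil$ and $m=\lceil3(2K+1)/(c\beta)\rceil$. As long as the current set is not closed, add $z$ nodes that witness this. Suppose that $m$ rounds are possible. Record the final set, the round in which each node entered, and the set $W$ and time $t$ of each round. By (11) there are at most $q^{2Kn+mz}e^{O(n)}$ records.

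A given record requires $mz$ events of the form (13). Each involves only pairs joining its added node to nodes from earlier rounds. These sets of pairs are disjoint, so the events are independent. The probability that some record occurs is thus at most
$$q^{2Kn-cmz}e^{O(n)}\le q^{-n}e^{O(n)}\le e^{-n}.$$
We may take $K'=2K+m\beta$. ∎

Say that $W$ *supports* $W'$ in a graph if $h_W(v)\ge\tau_W(v)+\varepsilon/2$ there for all but at most $\beta n/3$ nodes $v\in W'$.

**Lemma 6.** *There is an even $T=o_N(N)$ for which the following event has probability at most $2e^{-n}$: there are cores $W_0,\dots,W_T$ of $G_0,\dots,G_T$ such that $W_t$ supports $W_{t+1}$ in $G_t$ for all $t<T$.*

*Proof.* Let $T=2mT_0$ with a large constant $m$. Assume that the conclusions of Lemmas 3 and 5 hold and that such cores exist. Take a closed set $B\supseteq W_0$ with $|B|\le K'n$.

We show by induction that $|W_t\setminus B|\le\beta n$. Since $h_{W_t}=h_{W_t\cap B}+h_{W_t\setminus B}$ and $\tau_{W_t}\ge\tau_{W_t\cap B}$, every $v\in W_{t+1}\setminus B$ is of one of three kinds. It is an exception in the definition of support, or it has $h^t_{W_t\setminus B}(v)\ge\varepsilon/4$, or it satisfies (13) with $W=W_t\cap B$. Each kind has at most $\beta n/3$ members, by the definition, by (12), and by closedness, respectively. This completes the induction.

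Let $Y_t$ be the set of $v\in W_t\cap B$ with $h^t_{W_t\cap B}(v)\ge\varepsilon/2$. As $W_t$ is a core, (12) gives $|Y_t|\ge(\rho-4\beta/3)n\ge\rho n/2$. Apply (10) on $P=B$ to the matrices $\mathbf 1_{Y_t}\mathbf 1_{W_t\cap B}^\top$ at the times $t=T_0,2T_0,\dots,mT_0$. We obtain
$$m\rho\varepsilon n/4\le6K^2\sqrt{K'm}\;n+o(n),$$
which is false for large $m$. ∎

A stable partition need not have a stable core, because one part may contain many cores. The next lemma shows that subsets of a part generate only a bounded number of essentially different fields.

**Lemma 7.** *There is a constant $m_*$ such that whp the following holds. Among any $m_*$ subsets of a set $P\subseteq R$ with $|P|\le3Kn$, there are two, $W$ and $W'$, with*

$$|w_W-w_{W'}|\le\zeta n,\qquad\sum_{v\in P}|h_W(v)-h_{W'}(v)|\le\zeta n.\tag{14}$$

*Proof.* Suppose that a list of subsets contains no such pair. For a large constant $m$ we construct vectors $y_1,\dots,y_m$. Given $y_1,\dots,y_{j-1}$, assign to each listed set $W$ the point
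$$n^{-1}\big(w_W,\langle\mathbf 1_W,y_1\rangle,\dots,\langle\mathbf 1_W,y_{j-1}\rangle\big).$$
These points lie in a bounded box of dimension at most $m$. If $m_*$ is large enough, the points of two sets $W,W'$ agree to within $\min(\zeta,1/m)$ in every coordinate. Put $y_j=\mathbf 1_W-\mathbf 1_{W'}$. Let $\varphi_j$ be the sign of $Jy_j$ on $P$ and zero elsewhere.

The second condition in (14) must fail, so $\varphi_j^\top Jy_j>\zeta n$. Also $|\langle y_i,y_j\rangle|\le n/m$ for $i\ne j$. The matrix $F=\sum_j\varphi_jy_j^\top$ is a pattern on $P$, and
$$\|F\|^2=\sum_{i,j}\langle\varphi_i,\varphi_j\rangle\langle y_i,y_j\rangle\le12K^2mn^2 .$$
Now (10) gives $m\zeta n\le18K^{5/2}\sqrt m\,n+o(n)$, which is false for large $m$. ∎

*Proof of Theorem 2(b).* All constants so far depend only on $\varepsilon$ and the profile. Fix $q$ and $d$ so large that Lemmas 3–7 hold. Suppose that a stable algorithm gives a balanced output with $U\ge U_{\rm alg}+4\varepsilon$ with probability at least $2p>0$, along a subsequence of $N$.

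Call $(G,\omega)$ *good* if the output is balanced and some part contains a core. In that case select one such core by a fixed rule. By Lemma 4, $(G,\omega)$ is good with probability at least $p$. For given $\omega$, call two graphs *linked* if both are good and each selected core supports the other in its own graph. This relation is symmetric.

By stability and the triangle inequality, we can let $r_N\to\infty$ so slowly that $r$ steps of $\mathsf T$ move the output by $o_N(N)$ in expectation. Draw $G$ and $\omega$. Then draw $qm_*$ graphs $G^{(i)}$ independently from $\mathsf T^r(G,\cdot)$, and run the algorithm on all of them with the seed $\omega$. By Jensen's inequality, all are good with probability at least $p^{qm_*}$. In addition, three things hold whp: every $G^{(i)}$ differs from $G$ in $o_N(N)$ edges, every output is within $o_N(N)$ of the output on $G$, and $G$ satisfies Lemma 7.

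Assume all these events. The part containing each selected core is within $o_N(N)$ nodes of some part of the output on $G$. For at least $m_*$ of the cores this is the same part. The union $P$ of these $m_*$ cores has size at most $2Kn+o_N(N)\le3Kn$. So two of them, $W$ and $W'$, satisfy (14) in $G$.

Computing each field in its own graph changes the sum in (14) by $o_N(N)$. The two fields therefore differ by more than $\varepsilon/4$ on at most $8\zeta n/\varepsilon=\beta n/3$ nodes of $P$. Moreover, $|\tau_W-\tau_{W'}|\le\sqrt{2K\zeta}\le\varepsilon/4$. Since both sets are cores, their graphs are linked.

By reversibility, each pair $(G^{(i)},G^{(j)})$ with $i\ne j$ has the law of $(G_0,G_1)$. Hence $G_0$ and $G_1$ are linked with probability at least $\gamma=p^{qm_*}/(2q^2m_*^2)$, which does not depend on $N$. Fix a seed $\omega$ for which this bound holds conditionally.

Let $\mathsf M$ be the kernel $\mathsf T^{2r}$ multiplied by the indicator of being linked. It is self-adjoint on $L^2(\mathbb P)$. Take the even number $T$ from Lemma 6. The spectral theorem and Jensen's inequality give
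$$\mathbb P(G_t,G_{t+1}\text{ are linked for all }t<T)=\langle1,\mathsf M^T1\rangle\ge\langle1,\mathsf M1\rangle^T\ge\gamma^T=e^{-o_N(N)}.$$
Lemma 6 bounds the same probability by $2e^{-N/q}$, a contradiction. ∎

The proofs remain valid when $J$ is replaced by $-J$ and the greedy rule chooses the least frequent label. Both theorems therefore also hold for $-U$, that is, for the largest balanced cut.

We can now read off the role of the degree distribution. ER graphs have $U_{\rm opt}=1$, so the $\langle\sqrt k\rangle$ scaling predicts the value $U_{\rm RB}=\int_0^1\sqrt w\,ds$.

**Corollary 8.** *(a) $U_{\rm RB}\le U_{\rm opt}\le\sqrt2\,U_{\rm RB}$. The first inequality is strict unless $w$ is constant on its support, and the factor $\sqrt2$ cannot be lowered.*

*(b) $U_{\rm alg}\le U_{\rm opt}$, with equality if and only if $L^2$ is concave. The inequality is strict whenever $\int w^2<\infty$.*

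*(c) For a pure power law $p(k)\propto k^{-\kappa}$, $k\ge k_{\min}$, with $\kappa>2$,*
$$U_{\rm alg}=\frac{2\sqrt{2(\kappa-1)(\kappa-2)}}{3\kappa-5},\qquad U_{\rm opt}=\begin{cases}U_{\rm alg},&\kappa\le3,\\ 1>U_{\rm alg},&\kappa>3.\end{cases}$$

*Proof.* We start with (b). Almost everywhere on $\{V=\hat V\}$ we have $V'=\hat V'$. On each component of $\{V<\hat V\}$, the function $V'$ is not constant and $\hat V'$ is its average. Strict concavity of the square root gives the first claim. If $\int w^2<\infty$, then $V(s)/s\le\int_0^sw^2\to0$ as $s\to0$, whereas a concave $V$ would satisfy $V(s)\ge s$.

For (c), we have $L(s)=s^\nu$ with $\nu=(\kappa-2)/(\kappa-1)$. So $U_{\rm alg}=2\sqrt{2\nu}/(2\nu+1)$. The function $V=s^{2\nu}$ is concave exactly when $\kappa\le3$, and otherwise $\hat V(s)=s$.

For (a), the concave function $L$ lies above $V$ and hence above $\hat V$, with the same end values. Thus $w$ majorizes $\hat V'$. Karamata's inequality gives $U_{\rm RB}\le U_{\rm opt}$, with equality only if $\hat V=L$. In that case $L$ is affine on $\{0<L<1\}$, because $V<L$ there.

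Next we show that $\hat V'\le2w$ almost everywhere. This is clear where $\hat V'=V'=2wL$. On a component $(s_0,s_1)$ of $\{V<\hat V\}$, the slope of $\hat V$ is at most the left derivative of $V$ at $s_1$, which is at most $2w(s)$ for $s<s_1$. This proves the upper bound. Finally, power laws have $U_{\rm RB}=2\sqrt\nu/(\nu+1)$, so $U_{\rm opt}/U_{\rm RB}\to\sqrt2$ as $\kappa\to2$. ∎

The table gives the three constants for several ensembles. The first, third and fifth rows are the large-degree limits of the families simulated by RB, without a degree cutoff. In the fifth row, $w=s^{-1/2}-1$ and $V'=2(1-\sqrt s)(2-\sqrt s)$ is decreasing.

| Degree distribution | $U_{\rm RB}$ | $U_{\rm opt}$ | $U_{\rm alg}$ |
|---|---|---|---|
| ER | 1 | 1 | 0.943 |
| $k^{-4}$, $k\ge k_{\min}$ | 0.980 | 1 | 0.990 |
| $k^{-3}$, $k\ge k_{\min}$ | 0.943 | 1 | 1 |
| $k^{-5/2}$, $k\ge k_{\min}$ | 0.866 | 0.980 | 0.980 |
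| $(k+\Delta k)^{-3}$ | 0.785 | 0.898 | 0.898 |

In all four scale-free rows, the greedy algorithm beats $U_{\rm RB}$ on a purely random graph. For large $q$, a test that used the $\langle\sqrt k\rangle$ scaling as its null value would therefore report communities where there are none.

In conclusion, for large $q$ and $\langle k\rangle\gg q\ln q$, the squared Lorenz curve determines both the best balanced cut of a random graph and the best one that a stable algorithm can find. When this curve is concave, one greedy pass is optimal to leading order. When it is not, as for every degree distribution of finite variance, every rule that returns near-optimal partitions is unstable under a change of boundedly many edges. Theorem 2(b) is a statement about stable algorithms and does not by itself bound the running time of others [21]. Our results also leave open the constants at small $q$, and with them the maximum modularity when the number of communities is free.
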